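\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\AR}{\mathcal{AR}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spann}{span}

\title{\bfseries Polynomial-Time Approximation of Algebraic Ridge Functions\\ in Gaussian Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

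\begin{document}
\maketitle

\begin{abstract}
We consider functions on $\R^N$ whose gradient lies in the span of $k$ unknown polynomial vector fields of degree at most $D$. Examples are ridge functions, linear-sleeve functions, and compositions $g(p_1,\dots,p_k)$ of an unknown profile with unknown polynomials. For fixed $k$, $D$ and $s>1$, we show that every such function with polynomially bounded $C^s$ norm can be approximated to accuracy $\eps$, outside a set of Gaussian measure $\eta$, from $(N/\eta)^C\eps^{-k/s}$ adaptive point queries. The algorithm is randomized and runs in polynomial time. The exponent $k/s$ is optimal. No monotonicity, nondegeneracy or connectedness of level sets is assumed. The main tool is a local B\'ezout inequality whose bound does not depend on the number of variables.
\end{abstract}

\section{Introduction}

Many problems in simulation and learning ask for a model of a function of $N$ variables, built from few evaluations. Smoothness alone does not suffice for this. Accuracy $\eps$ for functions of smoothness $s$ costs about $\eps^{-N/s}$ evaluations, and the curse of dimensionality persists for infinitely smooth functions \cite{NW}. If the function is constant along known submanifolds of codimension $k$, the problem is $k$-variate and the cost drops to about $\eps^{-k/s}$. We ask whether an efficient algorithm can attain this rate when the submanifolds are curved and unknown.

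\subsection{Ridge Functions and Sleeve Functions}

The flat case is that of \emph{ridge functions} $f(x)=g(Ax)$ with $A\in\R^{k\times N}$. Their recovery from point queries was studied by Cohen, Daubechies, DeVore, Kerkyacharian and Picard \cite{CDDKP} for $k=1$, and by Fornasier, Schnass and Vyb\'iral \cite{FSV} for general $k$. Uniform recovery needs extra hypotheses, since the profile $g$ may vanish outside a tiny region \cite{MUV}. For query algorithms with an error measured in Gaussian space, see \cite{DKKTZ}.

Keiper \cite{Keiper} argued that flat level sets are too restrictive and proposed to study \emph{generalized ridge functions}, which are constant along submanifolds. She gave two algorithms for \emph{linear-sleeve functions} $g(\dist(x,L)^2)$, where $L$ is an unknown subspace and $g'$ is bounded away from zero. The first estimates tangent planes of level sets by divided differences. Beinert \cite{Beinert} replaced $L$ by a well-separated curve. Both works concern a monotone function of a single feature.

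\subsection{Algebraic Ridge Functions}

We allow any fixed codimension and any smooth profile. Our only structural requirement is that the normal spaces of the submanifolds depend polynomially on the point.

\begin{definition}
Let $k,D\ge1$ be integers, $N>k$, $s\ge1$ and $\nu\ge0$. We call $f:\R^N\to\R$ an \emph{algebraic ridge function}, and write $f\in\AR_N(k,D,s,\nu)$, if $\|f\|_{C^s(B_r)}\le(N+r)^\nu$ for all $r\ge1$ and there are polynomial vector fields $v_1,\dots,v_k$ of degree at most $D$ with
\begin{equation}\label{eq:def}
 \nabla f(x)\in\spann\{v_1(x),\dots,v_k(x)\}\qquad\text{for almost every }x.
\end{equation}
Here $B_r$ is the centered ball of radius $r$, and $s=1$ stands for Lipschitz continuity.
\end{definition}

The main example, with $v_i=\nabla p_i$ and a suitable $\nu$, is
\begin{equation}\label{eq:comp}
 f(x)=g(p_1(x),\dots,p_k(x)).
\end{equation}
Here $\|g\|_{C^s(\R^k)}\le1$, and the $p_i$ are polynomials of degree at most $D+1$ with coefficients bounded by a fixed power of $N$. Already $D=1$ covers ridge functions, linear-sleeve functions with arbitrary profile, and sums of $k$ linear-sleeve functions. Condition \eqref{eq:def} is weaker than \eqref{eq:comp}. The fields need not be gradients, and $f$ may take unrelated values on different components of a fiber of $(p_1,\dots,p_k)$.

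The closest earlier work is that of Bigoni, Marzouk, Prieur and Zahm \cite{BMPZ} and of Nouy and Pasco \cite{NP}. They fit nonlinear features whose gradients approximately span $\nabla f$, and then fit the profile. Two obstacles to a guarantee are pointed out in \cite{NP}. First, fitting the features is a nonconvex problem. That paper gives a quadratic surrogate for one feature and a greedy scheme for several. Second, the error bounds involve Poincar\'e constants of the fibers. These are infinite for disconnected fibers, which occur already for quadratic features.

Special cases of \eqref{eq:comp} can be learned from random samples, a weaker form of access than ours. One nonlinear feature is treated in \cite{NDL,WNL}, and a polynomial profile of several quadratic features in \cite{FWNL}, under nondegeneracy conditions on the profile and the features. Intersections of quadratic threshold functions are treated in \cite{DKMRT}. For a general $1$-Lipschitz function, truncation of the Hermite expansion gives Gaussian $L_2$ error $\eps$ in time $N^{O(1/\eps^2)}$. To our knowledge, no algorithm polynomial in both $N$ and $1/\eps$ was known for \eqref{eq:comp}, even for two general quadratic features.

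\subsection{Our Contribution}

Let $\gamma$ be the standard Gaussian measure on $\R^N$, and let $k,D,s,\nu$ be fixed.

\begin{itemize}
\item \emph{Recovery at the $k$-variate rate.} For $s>1$ and $f\in\AR_N(k,D,s,\nu)$, a randomized algorithm uses
\[
 (N/\eta)^C\,\eps^{-k/s}
\]
adaptive point queries and returns $\hat f$ such that, with probability at least $1-\eta$,
\[
 \gamma\{x:|f(x)-\hat f(x)|>\eps\}\le\eta .
\]
Building and evaluating $\hat f$ takes time polynomial in $N$, $1/\eps$ and $1/\eta$. For $s=1$ the same holds with polynomially many queries (Theorem \ref{thm:main}).

\item \emph{Transport along level sets.} We avoid both obstacles above by never computing features. We learn a substitute for the exterior product $v_1\wedge\dots\wedge v_k$, on which \eqref{eq:def} is a linear condition. With it we move a given point along a level set of $f$ towards one fixed random center. We prove that most points arrive in a set that is covered by $(N/\eta)^C\rho^{-k}$ balls of radius $\rho$ (Theorem \ref{thm:transport}). It suffices to sample $f$ near that set.

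\item \emph{A local B\'ezout inequality.} Let $h:\R^N\to\R^N$ be a rational map of degree $d$, let $c\sim\gamma$, and let $R\ge1$. The expected number of nonsingular solutions of $w+h(w)=c$ within distance $R$ of $c$ is at most $\exp(O(d^2R^2))$, for every $N$ (Theorem \ref{thm:bezout}).

\item \emph{Lower bounds.} The exponent $k/s$ is optimal for small fixed $\eta$. For our class with $D\ge3$ and $\nu$ large enough, one can neither remove the exceptional set nor replace $\gamma$ by an arbitrary measure (Proposition \ref{prop:lower}).
\end{itemize}

The exponent $C$ given by the proof grows at least exponentially with $kD$, so we make no claim of practical efficiency. The output $\hat f$ is an explicit procedure and need not have the form \eqref{eq:comp}.

Section \ref{sec:pre} collects notation and standard facts. Section \ref{sec:transport} treats the transport, Section \ref{sec:rec} the recovery algorithm, and Section \ref{sec:lower} the lower bounds.

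\section{Preliminaries}\label{sec:pre}

We write $|\cdot|$ for Euclidean norms, $\varphi$ for the density of $\gamma$, and $\cN(S,\rho)$ for the least number of closed balls of radius $\rho$ that cover $S$. Let $l=\lceil s\rceil-1$. The $C^s$ norm is the maximum of the sup norms of the partial derivatives of order at most $l$ and of the $(s-l)$-H\"older constants of those of order $l$. In running times, real arithmetic, elementary functions and Gaussian samples have unit cost.

Given $\eta\in(0,1/2]$, we put
\[
 \Lambda=\lceil\Lambda_0N/\eta\rceil,\qquad m=kD,
\]
where $\Lambda_0\ge4$ is a sufficiently large constant depending on $k,D,s,\nu$. The letters $a,C,C_0,C_1,\dots$ denote constants, at least $1$, that depend only on $k,D,s,\nu$ and not on $\Lambda_0$. The value of $C$ may change from line to line.

We use three standard facts. In the first two, $p\ne0$ is a real polynomial of degree at most $d$ in any number of standard Gaussian variables.
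\begin{itemize}
\item[(F1)] $\|p\|_{L_2}\le3^d\|p\|_{L_1}$. This follows from H\"older's inequality and the hypercontractive bound $\|p\|_{L_4}\le3^{d/2}\|p\|_{L_2}$ \cite{Janson}.
\item[(F2)] $\Prob(|p|\le t\|p\|_{L_1})\le Cd\,t^{1/d}$ for $t>0$, with an absolute constant $C$ \cite{CW}.
\item[(F3)] A system of $n$ real polynomial equations of degrees at most $d_1,\dots,d_n$ in $n$ unknowns has at most $d_1\cdots d_n$ solutions with invertible Jacobian matrix (B\'ezout's inequality, see \cite{BCR}).
\end{itemize}

The exterior power $\bigwedge^k\R^N$ has the orthonormal basis $(e_I)$, indexed by the $k$-element subsets of $\{1,\dots,N\}$. We have $|\xi\wedge v|\le|\xi||v|$ for $v\in\R^N$. Let $\cP$ be the space of polynomial maps $\omega=\sum_I\omega_Ie_I:\R^N\to\bigwedge^k\R^N$ of degree at most $m$, with the norm of $L_2(\gamma)$. Its dimension satisfies $M:=\dim\cP\le\Lambda^{k+m}$. A \emph{normal field} is an element of $\cP$ of norm one. Expanding in Hermite polynomials, and applying (F2) to $|\omega|^2$, we obtain for every normal field
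\begin{equation}\label{eq:omega}
 \|D^j\omega(w)\|\le(\Lambda+|w|)^C\quad(0\le j\le3),\qquad \gamma\{|\omega|\le t\}\le Ct^{1/m}.
\end{equation}

Every $f\in\AR_N(k,D,s,\nu)$ has a normal field $\omega^*$ with
\begin{equation}\label{eq:star}
 \omega^*\wedge\nabla f=0\quad\text{almost everywhere, and everywhere if }s>1 .
\end{equation}
To see this, take a largest subfamily of the $v_i$ that is linearly independent at some point. It spans all the $v_i$ at almost every point. Complete it by constant vectors to $k$ fields that are independent at the chosen point, and normalize their exterior product.

Finally, for $0<\rho\le1$ we use Newton's interpolation polynomial
\[
 \mathcal I_wf(w+y)=\sum_{|\alpha|\le l}\binom{y/\rho}{\alpha}\Delta_\rho^\alpha f(w),
\]
where $\Delta^\alpha_\rho$ denotes mixed forward differences with step $\rho$. It needs $\binom{N+l}{l}$ values of $f$ and reproduces polynomials of degree $l$. For $|y|\le2\rho$, the absolute values of its weights sum to at most $CN^l$. Let $f\in\AR_N(k,D,s,\nu)$, and let its values be given with errors at most $\mu$. Taylor's theorem then yields
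\begin{equation}\label{eq:interp}
 |f(w+y)-\mathcal I_wf(w+y)|\le\Lambda^C(\rho^s+\mu)\qquad(w\in B_{2\Lambda},\ |y|\le2\rho).
\end{equation}

\section{An Algorithm Following the Level Sets}\label{sec:transport}

Throughout this section $\omega$ is an arbitrary normal field, and $A(w)$ is the linear map $v\mapsto\omega(w)\wedge v$. Since
\begin{equation}\label{eq:tangent}
 \langle\nabla f(w),A(w)^Ty\rangle=\langle\omega(w)\wedge\nabla f(w),y\rangle,
\end{equation}
the directions $A(w)^Ty$ are tangent to the level sets of every $f$ with $\omega\wedge\nabla f=0$. We want to move most points into one small set, using only these directions.

\subsection{The Algorithm}

For a center $c\in\R^N$ define
\[
 \Phi_c(w)=\tfrac12|w-c|^2-\log|\omega(w)|\in\R\cup\{+\infty\}.
\]
The second term keeps $w$ away from the zeros of $\omega$, where no motion is possible. Potentials of a similar kind are used as routing functions in real algebraic geometry \cite{HRSS}.

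A direct descent of $\Phi_c$ from $x$ might stop at a distance of order $\sqrt N$ from $c$, where we have no useful bound on the number of stationary points. We therefore start with the center at $x$ and rotate it slowly to $c$. For independent Gaussian $x$ and $c$, the position and the velocity of the center are independent at each time. This property is familiar from the Maurey--Pisier proof of Gaussian concentration \cite{Pisier}.

\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
\KwData{A normal field $\omega$, points $c,x\in\R^N$, parameters $E_*,\tau,\delta$.}
\KwResult{A point $\Pi(x)$, unless the run aborts.}
$w\leftarrow x$, \quad $n\leftarrow\Lambda^2$, \quad $\theta\leftarrow\pi/(2n)$.\;
\For{$i=0,\dots,n$}{
 $c_i\leftarrow\cos(i\theta)\,x+\sin(i\theta)\,c$.\;
 Abort if $|c_i|>\Lambda$ or $\Phi_{c_i}(w)>E_*$.\;
 \While{$y:=\omega(w)\wedge\nabla\Phi_{c_i}(w)$ satisfies $|y|>\tau$}{
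  $w\leftarrow w-\delta A(w)^Ty$ \quad (one \emph{step}).\;}
}
$\Pi(x)\leftarrow w$.\;
\caption{LST -- Level Set Transport}
\end{algorithm}
\medskip

\begin{theorem}\label{thm:transport}
There are constants $C_*$ and $C_0$ with the following property. Let $\omega$ be a normal field, $0<\rho\le1$ and $K\ge\Lambda^{C_0}$. Run LST with $E_*=C_*\log\Lambda$, $\tau=\rho/K$ and $0<\delta\le K^{-4}$.
\begin{itemize}
\item[(i)] For all $x$ and $c$, the run makes at most $K/(\delta\tau^2)$ steps. Each step starts and ends in $B_{2\Lambda}$ and has $|y|\le K^2$. The sum of $\delta|y|$ over all steps is at most $K/\tau$.
\item[(ii)] With probability at least $1-2\Lambda^{-(k+m+2)}$ over $c\sim\gamma$, the set of $x$ for which the run aborts has Gaussian measure at most $1/\Lambda$, and the set of all outputs $\Pi(x)$ is covered by at most $K\rho^{-k}$ balls of radius $\rho$.
\end{itemize}
\end{theorem}

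The proof is given in Subsection \ref{sub:prooftransport}. Its idea is as follows. Near a Gaussian center, the approximately stationary points of potential at most $E$ form at most $e^{O(E)}$ small clusters, all within distance $O(\sqrt E)$. The velocity of the center is an independent Gaussian vector. Hence the potential of each cluster grows at rate $O(E)$. Over a quarter turn, the potential can therefore grow only by a constant factor. We first prove the bound on the number of clusters.

\subsection{A Local B\'ezout Inequality}

A \emph{rational map of degree at most $d$} is a map $h=P/q$, where $P:\R^N\to\R^N$ and $q:\R^N\to\R$, $q\not\equiv0$, are polynomial of degree at most $d$. It is considered only on $\{q\ne0\}$.

\begin{theorem}\label{thm:bezout}
Let $h$ be a rational map of degree at most $d$, let $T(x)=x+h(x)$, and let $R\ge1$. Then
\[
 \int_{\{|h|\le R\}}|\det DT(x)|\,\varphi(T(x))\,dx\le6\exp\bigl(100(d+2)^2R^2\bigr).
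\]
\end{theorem}

By the area formula, the integral is the expected number of nonsingular solutions of $T(w)=c$ with $|w-c|\le R$, for $c\sim\gamma$. The order $R^2$ of the exponent is optimal. Indeed, for $T(w)_i=\lambda(w_i^3-w_i)$ with $\lambda$ large, there are $3^N$ such solutions for $R=4\sqrt N$ and every $c\in B_{2\sqrt N}$.

The proof expands the Jacobian into averages over low-dimensional slices and applies (F3) in each slice. This scheme comes from estimates for tubes around real varieties \cite{BCL,Lotz}. Gaussian slices give a bound that is free of $N$.

\begin{proof}
\emph{Step 1: Expansion.} Let $X$ be an $N\times N$ matrix, and let $e_i(X)$ be the sum of its principal $i\times i$ minors. Let $G$ be an $N\times j$ matrix with independent standard Gaussian entries. Its maximal minors are orthogonal in $L_2$ and have second moment $j!$. By the Cauchy--Binet formula, $\E\det(G^TXG)=j!\,e_j(X)$. Expanding in principal minors gives, for $t\in\R$,
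\[
 \frac1{j!}\,\E\det(G^TXG+t\,\Id)=\sum_{i=0}^je_i(X)\frac{t^{j-i}}{(j-i)!}.
\]
The sum of these expressions over $j\ge0$ is $e^t\det(\Id+X)$. Put $Y_0=1$ and
\[
 Y_j(x,G,b)=\det\bigl(G^TDh(x)G+(b-\langle x,h(x)\rangle)\Id\bigr).
\]
Since $\varphi(T(x))\le\varphi(x)e^{b-\langle x,h(x)\rangle}$ for $b\ge0$, we get
\begin{equation}\label{eq:expand}
 |\det DT(x)|\,\varphi(T(x))\le\varphi(x)\sum_{j\ge0}\frac1{j!}\int_0^1\E_G|Y_j(x,G,b)|\,db.
\end{equation}

\emph{Step 2: Counting in a slice.} Let $j\ge1$, let $x\sim\gamma$ be independent of $G$, and put $Z=[x,G]\in\R^{N\times(j+1)}$. On the part of $S^j\times\R$ where $q(Zu)\ne0$, define
\[
 \Theta_Z(u,\lambda)=Z^Th(Zu)-\lambda u\in\R^{j+1}.
\]
A regular point with $\Theta_Z(u,\lambda)=y$ is a nonsingular solution of the system
\[
 Z^TP(Zu)=q(Zu)(\lambda u+y),\qquad |u|^2=1 .
\]
By (F3), there are at most $2(d+2)^{j+1}$ such points. The area formula gives, for $r>0$,
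\begin{equation}\label{eq:area}
 \int_{S^j\times\R}|\mathrm{Jac}\,\Theta_Z|\,\mathbf 1\{|\Theta_Z|\le r\}\le2(d+2)^{j+1}\,\frac{|S^j|\,r^{j+1}}{j+1}.
\end{equation}
For orthogonal $O$ we have $\Theta_{ZO}(u,\lambda)=O^T\Theta_Z(Ou,\lambda)$, and $ZO$ has the law of $Z$. So the expectation of the integrand does not depend on $u$. At $u=(1,0,\dots,0)$ and $\lambda=\langle x,h(x)\rangle-b$, we have
\[
 \Theta_Z=(b,G^Th(x)),\qquad|\mathrm{Jac}\,\Theta_Z|=|Y_j(x,G,b)|.
\]
Taking expectations in \eqref{eq:area} therefore yields
\begin{equation}\label{eq:slice}
 \E_{x,G}\int_\R|Y_j|\,\mathbf 1\{b^2+|G^Th(x)|^2\le r^2\}\,db\le\frac{2\bigl((d+2)r\bigr)^{j+1}}{j+1}.
\end{equation}

\emph{Step 3: Removing the cutoff.} Take $r=6R\sqrt j$. Fix $x$ with $|h(x)|\le R$, and fix $b\in[0,1]$. The indicator in \eqref{eq:slice} vanishes with probability at most
\[
 \Prob(\chi_j^2>30j)\le2^{j/2}e^{-30j/4}\le1000^{-j}.
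\]
As a polynomial in $G$, the function $Y_j$ has degree at most $2j$. By (F1) and the Cauchy--Schwarz inequality, this event carries at most a fraction $9^j1000^{-j/2}\le1/2$ of $\E_G|Y_j|$. Dropping the indicator thus costs at most a factor $2$.

By \eqref{eq:expand} and \eqref{eq:slice}, the integral in the theorem is at most
\[
 1+4\sum_{j\ge1}\frac{\bigl(6(d+2)R\sqrt j\bigr)^{j+1}}{(j+1)!}
 \le4\sum_{n\ge0}\frac{\bigl(10(d+2)R\bigr)^n}{\sqrt{n!}},
\]
where we used $n^n\le e^nn!$ and $6\sqrt e<10$. Finally, $\sum_nt^n/\sqrt{n!}\le\sqrt2\,e^{t^2}$ by the Cauchy--Schwarz inequality with weights $2^{-n}$.
\end{proof}

An algorithm finds only approximate solutions, and these may be singular or far from every exact solution. The next lemma covers them too. It is in the spirit of the quantitative Sard theorems of \cite{YC}.

\begin{lemma}\label{lem:robust}
Let $h,T,d,R$ be as in Theorem \ref{thm:bezout}, and let $L\ge\max\{4,N,R\}$. Let $W\subset\R^N$ be compact. Suppose that $q(w)\ne0$, $|w|\le L$ and $\|D^2h(w)\|\le L$ whenever $\dist(w,W)\le1/L$. For $0<t\le L^{-12}$ put
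\[
 S(c)=\{w\in W:\ |w-c|\le R,\ |T(w)-c|\le t\}.
\]
Then, with an absolute constant $C$,
\[
 \E_{c\sim\gamma}\,\cN(S(c),L^6t)\le C\exp\bigl(100(d+3)^2(R+2)^2\bigr).
\]
\end{lemma}

\begin{proof}
Put $\kappa=L^{-4}$ and $r=2Nt/\kappa$. The assumptions give
\[
 r\le1/L,\qquad2r\le L^6t,\qquad Lr^2\le t,\qquad Lr\le\kappa/(2N).
\]
Let $\sigma_i(w)$ be the singular values of $DT(w)$, and define
\[
 V(w)=\bigl(DT(w)^TDT(w)+\kappa^2\Id\bigr)^{1/2},\qquad J(w)=\det V(w)=\prod_i(\sigma_i(w)^2+\kappa^2)^{1/2}.
\]
Let $\psi$ be the centered Gaussian density with covariance $Nt^2\Id$, and let $\Omega=\{|w|\le L,\ |h(w)|\le R+1\}$.

Take $w_0\in S(c)$ and $w=w_0+V(w_0)^{-1}y$ with $|y|\le2Nt$. Then $|w-w_0|\le r$, and Taylor's theorem gives $|T(w)-c|\le|y|+2t$. It follows that $w\in\Omega$ and $|T(w)-c|^2\le|y|^2+12Nt^2$. Hence $\psi(T(w)-c)\ge e^{-6}\psi(y)$. Each factor of $J$ is at least $\kappa$ and changes by at most $Lr$ between $w_0$ and $w$. Hence $J(w)\ge(1-\frac1{2N})^NJ(w_0)\ge J(w_0)/2$. The ball $\{|y|\le2Nt\}$ has $\psi$-mass at least $3/4$. Changing variables, we find
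\[
 \int_{\Omega\cap(w_0+B_r)}J(w)\,\psi(T(w)-c)\,dw\ge\tfrac38e^{-6}.
\]
We sum this over a maximal subset of $S(c)$ with mutual distances larger than $2r$, and take the expectation in $c$. On $\Omega$ we have $|T|\le3L$, so
\[
 \E_c\,\psi(T(w)-c)\le\varphi(T(w))\,e^{Nt^2|T(w)|^2/2}\le2\varphi(T(w)).
\]
Therefore
\begin{equation}\label{eq:packing}
 \E_c\,\cN(S(c),L^6t)\le C\int_\Omega J(w)\,\varphi(T(w))\,dw .
\end{equation}

We now compare $J$ with the Jacobian of $T_O(w)=T(w)+L^{-2}Ow$, where $O$ is a Haar distributed orthogonal matrix. To compute $\E_O|\det DT_O(w)|$, we may replace $DT(w)$ by $\mathrm{diag}(\sigma_i)$ and multiply the rows of $O$ by independent random signs $\epsilon_i$. The determinant becomes
\[
 \sum_{I\subset\{1,\dots,N\}}\Bigl(\prod_{i\in I}\epsilon_i\Bigr)L^{-2|I|}\det O_{II}\prod_{i\notin I}\sigma_i .
\]
Its mean absolute value over the signs is at least the modulus of any one term. Moreover,
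\[
 \E|\det O_{II}|\ge\E(\det O_{II})^2=\binom N{|I|}^{-1}\ge N^{-|I|}.
\]
Choosing the best $I$ and using $L^{-2}/N\ge\kappa\sqrt N$, we obtain
\[
 \E_O|\det DT_O(w)|\ge\prod_i\max\{\sigma_i,\kappa\sqrt N\}\ge(1+1/N)^{-N/2}J(w)\ge e^{-1/2}J(w).
\]
On $\Omega$ we have $|T_O-T|\le1/L$. Hence $\varphi(T)\le e^4\varphi(T_O)$ and $|T_O(w)-w|\le R+2$ there. The map $T_O(w)-w$ is rational of degree at most $d+1$. The claim follows from \eqref{eq:packing} and Theorem \ref{thm:bezout}, applied for each $O$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:transport}}\label{sub:prooftransport}

Let $|c|\le\Lambda$. By \eqref{eq:omega}, we have $\log|\omega(w)|\le C\log\Lambda+\frac14|w-c|^2$ for all $w$. So there is a constant $C_1$ such that $\Phi_c\ge-C_1\log\Lambda$ and, for $E\ge\log\Lambda$,
\begin{equation}\label{eq:sublevel}
 \Phi_c(w)\le E\quad\Longrightarrow\quad|w-c|^2\le C_1E\ \text{ and }\ |\omega(w)|\ge e^{-E}.
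\end{equation}
We first bound the size of the set where the inner loop of LST can stop.

\begin{lemma}\label{lem:cover}
There is a constant $a$ with the following property. For $E\ge\log\Lambda$ and $0<\rho\le1$, let
\[
 \Sigma(c,E,\rho)=\{w:\ \Phi_c(w)\le E,\ |\omega(w)\wedge\nabla\Phi_c(w)|\le e^{-aE}\rho\}
\]
if $|c|\le\Lambda$, and let $\Sigma(c,E,\rho)=\emptyset$ otherwise. Then
\[
 \E_{c\sim\gamma}\,\cN(\Sigma(c,E,\rho),\rho)\le e^{aE}\rho^{-k}.
\]
\end{lemma}

\begin{proof}
Put $R=\sqrt{C_1E}$. For each $k$-element set $I$ let
\[
 W_I=\{w:\ |w|\le\Lambda+R,\ |\omega_I(w)|\ge N^{-k}e^{-E}\}.
\]
These sets do not depend on $c$, and by \eqref{eq:sublevel} they cover $\Sigma(c,E,\rho)$. For $j\notin I$, the coordinate of $\omega\wedge v$ with index $I\cup\{j\}$ is
\[
 \pm\,\omega_Iv_j+\sum_{i\in I}\pm\,\omega_{(I\cup\{j\})\setminus\{i\}}\,v_i .
\]
Hence there is an $N\times k$ matrix $U_I(w)$, with entries $0$, $1$ or $\pm\omega_{I'}(w)/\omega_I(w)$, such that
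\begin{equation}\label{eq:chart}
 |v-U_I(w)v_I|\le\frac{|\omega(w)\wedge v|}{|\omega_I(w)|}\qquad\text{for all }v\in\R^N,
\end{equation}
where $v_I=(v_i)_{i\in I}$. For $\alpha\in\R^k$ define
\[
 h_{I,\alpha}=-\nabla\log|\omega|-U_I\alpha .
\]
This is a rational map of degree at most $3m$, with denominator $|\omega|^2\omega_I$. It satisfies
\begin{equation}\label{eq:system}
 w+h_{I,\alpha}(w)-c=\nabla\Phi_c(w)-U_I(w)\alpha .
\end{equation}

Recall that $N\le\Lambda\le e^E$. By \eqref{eq:omega} and \eqref{eq:sublevel}, there is $L_0=e^{CE}$ such that $|\nabla\Phi_c|\le L_0$ on $\{\Phi_c\le E\}$ whenever $|c|\le\Lambda$. Next, choose $L=e^{CE}\ge L_0$ with a larger constant. By \eqref{eq:omega}, we can ensure that $|\omega_I|\ge\frac12N^{-k}e^{-E}$ within distance $1/L$ of $W_I$. Enlarging the constant further, we get $1/|\omega_I|\le L$ and $\|U_I\|\le L$ on $W_I$, and the hypotheses of Lemma \ref{lem:robust} hold for $W_I$ and every $h_{I,\alpha}$ with $|\alpha|\le L_0$.

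Let $t=L^{-12}\rho$, and let $\alpha$ range over a $t/(2L)$-net of $\{|\alpha|\le L_0\}$ with at most $(6L^2/t)^k$ points. Choose $a$ so large that $e^{-aE}\le L^{-13}/2$. For $w\in\Sigma(c,E,\rho)\cap W_I$, take the net point $\alpha$ nearest to $(\nabla\Phi_c(w))_I$. Then \eqref{eq:chart} and \eqref{eq:system} give
\[
 |w+h_{I,\alpha}(w)-c|\le Le^{-aE}\rho+t/2\le t .
\]
Thus $\Sigma(c,E,\rho)$ lies in the union of the sets $S(c)$ of Lemma \ref{lem:robust} over all pairs $(I,\alpha)$. Since $L^6t\le\rho$, its expected covering number is at most
\[
 N^k(6L^{14}/\rho)^k\cdot C\exp\bigl(100(3m+3)^2(R+2)^2\bigr).
\]
This is at most $e^{aE}\rho^{-k}$ if $a$ is large enough.
\end{proof}

\begin{lemma}\label{lem:width}
There is a constant $C_2$ such that, for $E\ge\log\Lambda$ and independent $c,z\sim\gamma$,
\[
 \Prob\bigl(|z|\le\Lambda\text{ and }\langle c-w,z\rangle>C_2E\text{ for some }w\in\Sigma(c,E,1/\Lambda)\bigr)\le e^{-E}.
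\]
\end{lemma}

\begin{proof}
Condition on $c$, and take a smallest cover of $\Sigma(c,E,1/\Lambda)$ by balls of radius $1/\Lambda$. By \eqref{eq:sublevel}, its centers $w'$ satisfy $|c-w'|\le2\sqrt{C_1E}$. On the event in question, some center has $\langle c-w',z\rangle>(C_2-1)E$. By Lemma \ref{lem:cover} and the Gaussian tail bound, the probability is at most
\[
 e^{(a+k)E}\exp\bigl(-(C_2-1)^2E/(8C_1)\bigr).
\]
This is at most $e^{-E}$ for large $C_2$.
\end{proof}

We can now fix the constants of the theorem. Put
\[
 C_3=2(C_1+C_2+1),\qquad E_0=m(k+m+6)\log\Lambda,\qquad E_*=e^{C_3\pi/2}E_0 .
\]
For large $\Lambda_0$ we have $C_1E_*\le\Lambda^2$, so $\{\Phi_c\le E_*\}\subset B_{2\Lambda}$ whenever $|c|\le\Lambda$. By \eqref{eq:omega} and \eqref{eq:sublevel}, we can choose $C_0$ so that every $K\ge\Lambda^{C_0}$ bounds $|\omega|$, $|\nabla\Phi_c|$ and $\|D^2\Phi_c\|$ within distance $1/K$ of these sets. We also require
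\begin{equation}\label{eq:K}
 \Lambda^{C_0}\ge\max\bigl\{2(n+1)(E_*+C_1\log\Lambda),\ e^{2(a+1)E_*},\ e^{aE_*}\Lambda^{k+m+2}\bigr\}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:transport}]
(i) Consider a step $\xi=-\delta A(w)^Ty$ from a point with $\Phi_{c_i}(w)\le E_*$. We have $|y|\le K^2$ and $|\xi|\le\delta K|y|\le1/K$. Therefore
\[
 \Phi_{c_i}(w+\xi)\le\Phi_{c_i}(w)-\delta|y|^2+\tfrac12K^3\delta^2|y|^2\le\Phi_{c_i}(w)-\tfrac12\delta|y|^2 .
\]
So the inner loop stays in $\{\Phi_{c_i}\le E_*\}$. Summing over the at most $n+1$ stages and using \eqref{eq:K}, we get $\sum\delta|y|^2\le K$. Since $|y|>\tau$ in every step, (i) follows.

(ii) Let $x,c\sim\gamma$ be independent, and put $z_i=-\sin(i\theta)\,x+\cos(i\theta)\,c$. For each $i$, the vectors $c_i$ and $z_i$ are independent and standard Gaussian. Consider the following events.
\begin{itemize}
\item[(a)] $|x|^2+|c|^2\le\Lambda^2$. Then $|c_i|,|z_i|\le\Lambda$ and $|c_{i+1}-c_i|\le\theta\Lambda$ for all $i$.
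\item[(b)] $|\omega(x)|\ge e^{-E_0}$.
\item[(c)] $\langle c_i-w,z_i\rangle\le C_2E$ for all $i<n$, all $E\in\{E_0,2E_0,4E_0,\dots\}$ and all $w\in\Sigma(c_i,E,1/\Lambda)$.
\end{itemize}
By \eqref{eq:omega} and Lemma \ref{lem:width}, the probability that one of them fails is at most
\[
 2^Ne^{-\Lambda^2/4}+Ce^{-E_0/m}+2ne^{-E_0}\le\Lambda^{-(k+m+3)},
\]
provided $\Lambda_0$ is large. Note that (c) concerns all points of the sets $\Sigma$. It therefore applies to the current iterate, although that iterate depends on $z_i$.

Assume (a), (b) and (c). We show by induction that stage $i$ starts with
\[
 \Phi_{c_i}(w)\le E_i:=(1+C_3\theta)^iE_0 .
\]
Since $E_i\le E_*$ for $i\le n$, this implies that the run does not abort. The case $i=0$ is (b).

Suppose the bound holds for some $i<n$, and let $w$ be the point at the end of stage $i$. Choose $E=2^jE_0$ with $E_i\le E<2E_i$. The potential decreases during the stage, and \eqref{eq:K} gives $\tau\le e^{-(a+1)E}\le e^{-aE}/\Lambda$. Hence $w\in\Sigma(c_i,E,1/\Lambda)$. We have $c_{i+1}-c_i=\sin\theta\,z_i-(1-\cos\theta)c_i$ and $\theta\Lambda^2<2$. With (c) and \eqref{eq:sublevel}, this gives
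\begin{align*}
 \Phi_{c_{i+1}}(w)-\Phi_{c_i}(w)&=\langle c_i-w,c_{i+1}-c_i\rangle+\tfrac12|c_{i+1}-c_i|^2\\
 &\le\theta C_2E+\tfrac12\theta^2\Lambda\sqrt{C_1E}+\tfrac12\theta^2\Lambda^2\\
 &\le\theta(C_2+C_1+1)E\le C_3\theta E_i .
\end{align*}
This completes the induction.

By Markov's inequality, the set of aborting $x$ has measure at most $1/\Lambda$, except with probability $\Lambda^{-(k+m+2)}$ over $c$. Since $c_n=c$, every output lies in $\Sigma(c,E_*,\rho)$. By Lemma \ref{lem:cover}, \eqref{eq:K} and Markov's inequality, this set is covered by at most $K\rho^{-k}$ balls of radius $\rho$, except with the same probability.
\end{proof}

\section{An Adaptive Recovery Algorithm}\label{sec:rec}

If $\omega^*$ were known, we could run LST with it and tabulate $f$ near the outputs. In general the values of $f$ do not determine $\omega^*$. This does no harm, because Theorem \ref{thm:transport} holds for every normal field. We only need one whose transport nearly preserves $f$.

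\subsection{The Algorithm}

The algorithm keeps a quadratic form $Q$ on $\cP$ that measures how badly a field violates \eqref{eq:star} at the gradients seen so far. For $k=1$ and gradient fields, this is an empirical version of the surrogate in \cite{NP}. We take a near-minimizer of $Q$ and test its transport on random points. If the value of $f$ changes along a run, we locate a step responsible for the change, estimate the gradient there, and update $Q$.

Fix $K=\Lambda^C\ge\Lambda^{C_0}$ so large that it exceeds the factor $\Lambda^C$ in \eqref{eq:interp}, and that it bounds $|f|$, $2|\nabla f|$, $|\omega|$ and $\|D\omega\|$ on $B_{4\Lambda}$, for all $f$ in the class and all normal fields $\omega$. For $s>1$ we also have, with $s'=\min\{s-1,1\}$ and some $H=\Lambda^C$,
\begin{equation}\label{eq:holder}
 |\nabla f(w)-\nabla f(w')|\le H|w-w'|^{s'}\qquad(w,w'\in B_{3\Lambda}).
\end{equation}
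We set
\begin{gather}
 \rho=\Bigl(\frac\eps{8K}\Bigr)^{1/s},\qquad\tau=\frac\rho K,\qquad\beta=\frac{\eps\tau}{16K},\qquad\zeta=\frac{\beta^2}{17MK^4},\label{eq:par1}\\
 \delta=K^{-4}\Bigl(\frac\beta{HK}\Bigr)^{1/s'},\qquad t=\Bigl(\frac\zeta{4NHK}\Bigr)^{1/s'},\qquad\mu=\min\Bigl\{\frac{\beta\delta\tau}2,\frac{\zeta t}{8NK}\Bigr\}.\label{eq:par2}
\end{gather}
A query at $w$ returns a number $\tilde f(w)$, which may differ from $f(w)$ by at most $\mu$.

Consider a run of LST with iterates $w_0=x,w_1,\dots,w_\ell=\Pi(x)$, where $w_{j+1}=w_j-\delta A(w_j)^Ty_j$. We call an index interval $[i,j]$ \emph{steep} if
\[
 |\tilde f(w_j)-\tilde f(w_i)|>4\beta\sum_{i\le r<j}\delta|y_r| .
\]
Suppose that $|\tilde f(x)-\tilde f(\Pi(x))|>\eps/4$. Then $\ell\ge1$, since $2\mu<\eps/4$, and $[0,\ell]$ is steep by Theorem \ref{thm:transport}(i). If a steep interval is split in two, one of the parts is steep. So bisection finds a steep interval $[j,j+1]$ with at most $\lceil\log_2\ell\rceil$ further queries.

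\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
\KwData{Point queries of $f$, and $\eps,\eta$.}
\KwResult{A function $\hat f$.}
$Q(\omega')\leftarrow\zeta^2\|\omega'\|_{L_2(\gamma)}^2$ for $\omega'\in\cP$.\;
\For{at most $3M+1$ rounds}{
 1. Compute a normal field $\omega$ such that $Q(\omega)$ is at most twice the smallest eigenvalue of $Q$.\;
 2. Draw $c\sim\gamma$, and let $\Pi$ be the transport defined by $\omega$ and $c$.\;
 3. Draw $\Lambda^2$ points $x\sim\gamma$. If no completed run has $|\tilde f(x)-\tilde f(\Pi(x))|>\eps/4$, leave the loop.\;
 4. In one such run, find a steep interval $[j,j+1]$. Put $w=w_j$ and $u=\bigl[(\tilde f(w+te_i)-\tilde f(w))/t\bigr]_{i=1}^N$.\;
 5. $Q(\omega')\leftarrow Q(\omega')+|\omega'(w)\wedge u|^2$.\;}
6. Draw $\lceil\Lambda^2K\rho^{-k}\rceil$ points $x\sim\gamma$. For each completed run, store the node $w=\Pi(x)$ and the polynomial $\mathcal I_w\tilde f$.\;
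7. Define $\hat f(x)=\mathcal I_w\tilde f(\Pi(x))$, where $w$ is the stored node nearest to $\Pi(x)$. Put $\hat f(x)=0$ if the run aborts or no node was stored.\;
\caption{ALST -- Approximation by Level Set Transport}
\end{algorithm}
\medskip

\begin{theorem}\label{thm:main}
Fix $k,D\ge1$, $s\ge1$ and $\nu\ge0$. There are a constant $C$ and a randomized algorithm with the following property. For all $N>k$, all $\eps,\eta\in(0,1/2]$ and all $f\in\AR_N(k,D,s,\nu)$, it returns a function $\hat f$ that satisfies, with probability at least $1-\eta$,
\[
 \gamma\{x:\ |f(x)-\hat f(x)|>\eps\}\le\eta .
\]
\begin{itemize}
\item[(i)] For $s>1$, the algorithm is ALST, and it uses at most $(N/\eta)^C\eps^{-k/s}$ point queries. For $s=1$, it uses at most $(N/(\eps\eta))^C$ point queries.
\item[(ii)] Building $\hat f$, and evaluating it at a point, take at most $(N/(\eps\eta))^C$ operations. Evaluation needs no queries.
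\item[(iii)] The statement remains true if every query is answered with an arbitrary error of at most $(\eps\eta/N)^C$.
\end{itemize}
\end{theorem}

\begin{corollary}
For fixed $k,D,s,\nu$, every $f\in\AR_N(k,D,s,\nu)$ can be approximated from point queries to error $\eps$ in $L_2(\gamma)$, with probability at least $1-\eps$, in time $(N/\eps)^C$. The same holds for the uniform distribution on $B_{\sqrt N}$, with queries allowed outside this ball.
\end{corollary}

\begin{proof}
We have $\|f\|_{L_4(\gamma)}\le F:=CN^\nu$. Clipping $f$ at $\pm F^2/\eps$ changes it by at most $\eps$ in $L_2(\gamma)$. Apply Theorem \ref{thm:main} with $\eta=\eps^4/(4F^4)$, and clip $\hat f$ at the same level. The total error is at most $3\eps$. By Stirling's formula, the uniform distribution on $B_{\sqrt N}$ is bounded by $C\sqrt N\gamma$. Both claims follow by rescaling $\eps$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

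We first treat $s>1$. With a view to the case $s=1$, we use \eqref{eq:star} only in the weaker form
\begin{equation}\label{eq:weak}
 |\omega^*\wedge\nabla f|\le\zeta/2\qquad\text{on }B_{3\Lambda}.
\end{equation}
The first lemma shows that each update penalizes the current field much more than $\omega^*$.

\begin{lemma}\label{lem:witness}
The pair $(w,u)$ found in Step 4 satisfies
\[
 |\omega(w)\wedge u|\ge\beta,\qquad|\omega^*(w)\wedge u|\le\zeta,\qquad|u|\le2K .
\]
\end{lemma}

\begin{proof}
Let $\xi=-\delta A(w)^Ty$ be the steep step. Since $2\mu\le\beta\delta\tau\le\beta\delta|y|$, we have
\[
 |f(w+\xi)-f(w)|\ge3\beta\delta|y| .
\]
On the other hand, $|\xi|\le\delta K|y|\le\delta K^3$. By \eqref{eq:tangent}, \eqref{eq:holder} and the choice of $\delta$,
\[
 |f(w+\xi)-f(w)|\le|\langle\nabla f(w),\xi\rangle|+H|\xi|^{1+s'}\le\delta|y|\bigl(|\omega(w)\wedge\nabla f(w)|+\beta\bigr).
\]
Hence $|\omega(w)\wedge\nabla f(w)|\ge2\beta$. The divided differences satisfy
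\[
 |u-\nabla f(w)|\le\sqrt N\,(Ht^{s'}+2\mu/t)\le\zeta/(2K).
\]
The three claims follow from this bound, \eqref{eq:weak} and $\zeta\le\beta$.
\end{proof}

The number of updates is bounded by a determinant argument that is standard in online learning, cf.\ \cite{CBL}.

\begin{lemma}\label{lem:rounds}
ALST makes at most $3M$ updates. In particular, it leaves the loop in Step 3.
\end{lemma}

\begin{proof}
Let $Q_r$ be the form after $r$ updates, written in an orthonormal basis of $\cP$. Suppose that there are $3M+1$ updates. For $r\le3M$, Lemma \ref{lem:witness} shows that the field $\omega$ chosen for $Q_r$ satisfies
\[
 Q_r(\omega)\le2Q_r(\omega^*)\le2(r+1)\zeta^2\le8M\zeta^2,\qquad Q_{r+1}(\omega)\ge\beta^2 .
\]
All eigenvalues of $Q_r^{-1}Q_{r+1}$ are at least $1$, and the largest is at least $\beta^2/(8M\zeta^2)\ge1/\zeta$. Since $\det Q_0=\zeta^{2M}$, we get $\det Q_{3M+1}\ge\zeta^{-M-1}$.

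But every eigenvalue of $Q_{3M+1}$ is at most $\zeta^2+4(3M+1)K^4\le17MK^4\le1/\zeta$. So $\det Q_{3M+1}\le\zeta^{-M}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Accuracy for $s>1$.} In each round, $c$ is drawn after $\omega$ is fixed, so Theorem \ref{thm:transport}(ii) applies. Let $\mathcal B$ be the set of $x$ whose run is completed and has $|f(x)-f(\Pi(x))|>\eps/2$. A test point in $\mathcal B$ forces an update. So if $\gamma(\mathcal B)>1/\Lambda$, the loop is left in this round with probability at most $e^{-\Lambda}$. For large $\Lambda_0$,
\[
 (3M+1)\bigl(2\Lambda^{-(k+m+2)}+e^{-\Lambda}\bigr)\le1/\Lambda .
\]
By Lemma \ref{lem:rounds} and a union bound, with probability at least $1-1/\Lambda$ the final transport satisfies $\gamma(\mathcal B)\le1/\Lambda$ and both conclusions of Theorem \ref{thm:transport}(ii).

Fix such a transport, and cover its outputs by $n_0\le K\rho^{-k}$ balls of radius $\rho$. Divide the points $x$ with a completed run into $n_0$ classes, according to the first ball that contains $\Pi(x)$. Let $\gamma_i$ be the measures of the classes, and let $n_1$ be the number of points drawn in Step 6. The classes that contain none of these points have expected total measure
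\[
 \sum_i\gamma_i(1-\gamma_i)^{n_1}\le n_0/n_1\le\Lambda^{-2}.
\]
With probability at least $1-1/\Lambda$, their total measure is at most $1/\Lambda$.

Let $x\notin\mathcal B$ belong to one of the other classes. Then some stored node lies within $2\rho$ of $\Pi(x)$, and \eqref{eq:interp} gives
\begin{equation}\label{eq:final}
 |f(x)-\hat f(x)|\le\eps/2+K(\rho^s+\mu)\le3\eps/4 .
\end{equation}
The remaining points have measure at most $3/\Lambda\le\eta$. The total failure probability is at most $2/\Lambda$.

\emph{Cost for $s>1$.} All parameters in \eqref{eq:par1} and \eqref{eq:par2} are at least $(\eps/\Lambda)^C$. This proves (iii). By Theorem \ref{thm:transport}(i), a run of LST takes at most $(\Lambda/\eps)^C$ operations, and it makes no queries. Step 1 is an approximate symmetric eigenvalue problem of size $M\le\Lambda^{k+m}$ with spectrum in $[\zeta^2,1/\zeta]$, and is solved in polynomial time. This proves (ii). The number of queries is at most
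\[
 (3M+1)\bigl(2\Lambda^2+C\log(\Lambda/\eps)+N+1\bigr)+n_1\binom{N+l}{l}\le\Lambda^C\eps^{-k/s}.
\]
Since $\Lambda$ is bounded by a fixed power of $N/\eta$, this proves (i).

\emph{The case $s=1$.} The parameters in \eqref{eq:par1} do not involve $H$ or $s'$. Define them with $s=1$, put $\sigma=\zeta/(2K^2)$, and let
\[
 f_\sigma(x)=\E f(x+\sigma z),\qquad z\text{ uniform in }B_1 .
\]
On $B_{3\Lambda}$ we have $|\nabla f_\sigma|\le K/2$ and $|f-f_\sigma|\le K\sigma\le\eps/4$. In particular, $f_\sigma$ satisfies \eqref{eq:interp} with the factor $K$. The uniform densities on two balls of radius $\sigma$ with centers $w,w'$ differ by at most $2N|w-w'|/\sigma$ in $L_1$. So $f_\sigma$ satisfies \eqref{eq:holder} with $s'=1$ and $H=2NK/\sigma$. By \eqref{eq:star},
\[
 |\omega^*(x)\wedge\nabla f_\sigma(x)|=\bigl|\E\,(\omega^*(x)-\omega^*(x+\sigma z))\wedge\nabla f(x+\sigma z)\bigr|\le K^2\sigma=\zeta/2
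\]
for $x\in B_{3\Lambda}$, which is \eqref{eq:weak}.

We run ALST on $f_\sigma$, with this $H$ and $s'$ in \eqref{eq:par2}. All parameters are again at least $(\eps/\Lambda)^C$. Each query of $f_\sigma$ is answered by an average of $(\Lambda/\eps)^C$ random values of $f$, which may have errors up to $\mu/2$. By Hoeffding's inequality and a union bound, all answers have error at most $\mu$ with probability at least $1-1/\Lambda$. The argument above gives \eqref{eq:final} for $f_\sigma$. A completed run starts in $B_\Lambda$, so the error for $f$ is at most $\eps$. The failure probability is at most $3/\Lambda\le\eta$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Two constructions with random signs, of a standard type, show which parts of Theorem \ref{thm:main} cannot be improved.

\begin{proposition}\label{prop:lower}
Fix $k\ge1$ and $s\ge1$.
\begin{itemize}
\item[(i)] There is $c_0=c_0(k,s)>0$ such that, for $\eps,\eta\le c_0$, every randomized algorithm with the error guarantee of Theorem \ref{thm:main} needs at least $c_0\eps^{-k/s}$ queries in the worst case. This holds even if $f$ is known to depend only on $x_1,\dots,x_k$.
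\item[(ii)] Let $D\ge3$, and let $\nu$ be large enough in terms of $s$. For every randomized algorithm with at most $2^{N-1}$ queries, there is $f\in\AR_N(k,D,s,\nu)$ such that, with probability at least $1/2$, we have $|f-\hat f|\ge1$ on at least a quarter of $\{-1,1\}^N$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Divide $[0,1]^k$ into $n^k$ equal cubes. In each cube place a smooth bump that equals $2\eps$ on the concentric cube of half the side length, and give the bumps independent random signs. For a suitable $n\asymp\eps^{-1/s}$, their sum has $C^s$ norm at most one. We regard it as a function on $\R^N$.

A query reveals at most one sign. After at most $n^k/2$ queries, at least half of the signs are still independent and uniform, given the algorithm's observations and random choices. For each of these, at least one of its two values makes the error exceed $\eps$ on half of the Gaussian mass above the inner cube. With probability at least $1/2$, this happens for at least $n^k/4$ cubes. The error set then has measure bounded below in terms of $k$ only. Averaging over the signs gives a fixed function on which the algorithm fails with probability at least $1/2$.

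(ii) Let $p(x)=\sum_i(x_i^2-1)^2$, and let $\psi$ be smooth with $\psi(0)=1$ and $\psi=0$ on $[1/2,\infty)$. For independent random signs $\epsilon_v$, $v\in\{-1,1\}^N$, put
\[
 f(x)=\epsilon_{\operatorname{sign}(x)}\,\psi(p(x)).
\]
This function vanishes near the coordinate hyperplanes, so it is smooth. Its support lies in $[-2,2]^N$, and its $C^s$ norm is at most $C\sqrt N$. Its gradient is parallel to the cubic field $\nabla p$. Finally $f(v)=\epsilon_v$, and a query reveals at most one sign. We conclude as in (i).
\end{proof}

Part (ii) rules out uniform approximation on $B_{\sqrt N}$ with polynomially many queries. It also rules out a version of Theorem \ref{thm:main} for arbitrary measures. We do not know whether the theorem extends to all log-concave measures, or whether the exponent of $N$ can be made independent of $k$.

\end{document}
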